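# Target Acquisition by Sequential Bisection: A Short Proof of the Adaptivity Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the search for one target among finitely many locations, when the Gaussian noise in a measurement has variance proportional to the number of locations probed. Lalitha, Ronquillo and Javidi derived a non-asymptotic lower bound on the adaptivity gain from a two-stage feedback code. A stronger bound is obtained here from bisection, with Wald's test at each level. The analysis is one induction and uses no channel code, posterior distribution or divergence drift estimate. The scope of the non-adaptive converse is also made precise. It holds for all fixed length strategies and for variable length random coding, but a counterexample shows that it can fail for other variable length strategies.

## I. Introduction

A target occupies one of $M=B/\delta$ locations of width $\delta$ in a region of width $B$. Its position is a unit vector $\mathbf W\in\{0,1\}^M$. An agent chooses vectors $\mathbf S_n\in\{0,1\}^M$ and observes

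$$Y_n=\langle \mathbf S_n,\mathbf W\rangle+Z_n,\qquad Z_n\sim\mathcal N(0,|\mathbf S_n|\delta\sigma^2),\qquad n=1,\dots,\tau. \tag{1}$$

It must then identify $\mathbf W$ with error probability at most $\epsilon$. The main theorem of Lalitha, Ronquillo and Javidi [1, Theorem 1] bounds from below the number of measurements saved by letting $\mathbf S_n$ depend on earlier observations. Their adaptive strategy is a random code followed by sorted Posterior Matching. Its analysis needs a drift inequality for the posterior log-odds in each stage, and a truncated submartingale to control unbounded increments.

### A. Our Contributions

We show that bisection finds the target with an expected number of measurements at most

$$T:=\lceil\log M\rceil+2B\sigma^2\ln\frac{4e}{\epsilon}. \tag{2}$$

Our main observation is that $T$ is already smaller than the two-stage bound of [1]. The capacities in that bound appear in denominators, so the comparison needs only elementary *upper* bounds on them. No capacity has to be achieved. The proof also removes the divisibility assumptions made in [1].

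Earlier analyses of measurement dependent noise rest on channel coding. Kaspi et al. [2] use a three-phase search based on random codes. Chiu and Javidi [3] analyze Posterior Matching under Bernoulli noise through the extrinsic Jensen–Shannon divergence. Zhou and Hero [4] apply the variable length codes of [5] to finite output alphabets. We replace this machinery on the adaptive side. Our converse is the Fano argument of [1], [2], with stopping handled as in [5].

### B. Applications

The regime $\delta\to0$ models beam alignment, and the regime $B\to\infty$ models spectrum sensing [1]. Dividing (1) by $\sqrt{|\mathbf S_n|}$ also turns it into compressed sensing with unit-norm measurement vectors, and the work closest to ours comes from that field.

Davenport and Arias-Castro [6] analyzed bisection for compressed sensing. Malloy and Nowak [7] improved it by making the error probability decay geometrically over the levels, and we take this allocation from them. They use signed vectors and fixed repetition counts. In our units they need $\max\{2\log M,\ 16B\sigma^2\ln(1+\frac1{2\epsilon})\}$ measurements, which is too large to give the theorem of [1].

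Bisection with sequential stopping is also known. It appears in [8], and it is simulated in [1, Section VI-A] with equal error probabilities at all levels. The test we use, and the method of bounding its overshoot, are Wald's [9]. What we add is the bound (2) and the observation that it implies the theorem of [1].

*Notations:* We write $\log$ for the base 2 logarithm, $\ln$ for the natural logarithm, and $h$ for binary entropy. The standard normal density and distribution function are $\phi$ and $\Phi$. The number of ones in $\mathbf S$ is $|\mathbf S|$, and $\mathcal I_M=\{1/M,2/M,\dots,1\}$.

## II. Problem Setup

### A. Problem Formulation

Let $M\ge2$, let $\mathbf W$ be uniform, and put $X_n=\langle\mathbf S_n,\mathbf W\rangle$. The noise in (1) is $Z_n=\sqrt{|\mathbf S_n|\delta\sigma^2}\,G_n$, with $G_n$ i.i.d. standard normal. The agent may use a random seed $R$. The target, the seed and $(G_n)$ are independent.

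The vector $\mathbf S_n$ and the event $\{\tau\ge n\}$ are determined by $(R,Y^{n-1})$. The estimate $\hat{\mathbf W}$ is determined by $(R,Y^\tau)$. A strategy is *$\epsilon$-reliable* if $\mathsf P(\hat{\mathbf W}\ne\mathbf W)\le\epsilon$. We set $K_n=|\mathbf S_n|$ for $n\le\tau$, and $K_n=X_n=Y_n=0$ for $n>\tau$.

### B. Types of Search Strategies and Adaptivity Gain

A strategy is *non-adaptive* if its planned vectors $\mathbf S_1,\mathbf S_2,\dots$ depend on $R$ alone. Its length may still depend on the observations. The *gain* of an adaptive strategy of length $\tau'$ over a non-adaptive one of length $\tau$ is $\mathbb E[\tau]-\mathbb E[\tau']$.

The converse in [1, Appendix A] is argued for a fixed length. It uses the fact that probing a fraction $q$ of the region hits the target with probability $q$. We give this property a name.

**Definition 1.** A non-adaptive strategy is *balanced* if $\mathsf P(X_n=1\mid K_n=k)=k/M$ whenever $\mathsf P(K_n=k)>0$.

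Every fixed length non-adaptive strategy is balanced, because its vectors are independent of $\mathbf W$. So is any strategy that draws each $\mathbf S_n$ afresh from a permutation-invariant law after deciding to continue, whatever its stopping rule. This includes the variable length fixed composition strategy of [1].

## III. Preliminaries: Capacity Bounds and Sequential Testing

Let $C(q,v)=I(X;X+Z)$ for independent $X\sim\mathrm{Bern}(q)$ and $Z\sim\mathcal N(0,v)$. This is $C_{\rm BAWGN}(q,v)$ in [1]. Put

$$C^*=\max_{q\in\mathcal I_M}C(q,qB\sigma^2),\qquad C_\alpha=C\!\left(\tfrac12,\tfrac{\alpha B\sigma^2}{2}\right).$$

A binary input carries at most one bit. Since the Gaussian law maximizes entropy at a given variance, we also have $C(q,v)\le\frac12\log\big(1+\frac{q(1-q)}v\big)\le\frac{q\log e}{2v}$. Hence

$$C^*\le1,\qquad C_\alpha\le1,\qquad \frac1{C^*}\ge\frac{2B\sigma^2}{\log e}. \tag{3}$$

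**Lemma 1 (Wald's test).** *Let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(x,v)$, with $v>0$ known and $x\in\{0,1\}$ unknown. For each $\beta\in(0,1)$ there is a sequential test which, for either value of $x$, errs with probability at most $\beta$ and uses at most $1+2v\ln(e/\beta)$ samples on average.*

A proof is included in Appendix A.

## IV. Main Results

Define

$$L=\frac{(1-\epsilon)\log M-h(\epsilon)}{C^*},$$

$$U(\alpha,\eta)=\frac{\log\frac1\alpha+\log\log\frac1\alpha+\log\frac2\epsilon+a_\eta}{C^*-\eta}+\frac{\log(\alpha M)+\log\log(\alpha M)+\log\frac2\epsilon+a_\eta}{C_\alpha-\eta}.$$

Here $a_\eta$ is the truncation level of [1], namely the root $a>3$ of

$$\eta=\frac a{a-3}\max_{q\in\mathcal I_M}\mathbb E\big[\ell_q\mathbf 1\{\ell_q\ge a-3\}\big],\qquad \ell_q=\frac{2Y-1}{2qB\sigma^2},\quad Y\sim\mathcal N(0,qB\sigma^2). \tag{4}$$

The right side decreases continuously from $\infty$ to $0$ on $(3,\infty)$. So this root is unique, and $a_\eta\to\infty$ as $\eta\to0$.

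After collecting terms, the expression maximized over $\alpha$ in [1, Theorem 1] is exactly $L-U(\alpha,\eta)$. We call $(\alpha,\eta)$ *admissible* if

$$2/M\le\alpha\le1/2,\qquad 0<\eta<\min\{C^*,C_\alpha\}.$$

This covers every choice for which the construction of [1] has at least two sections, at least two locations per section, and positive denominators.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is an $\epsilon$-reliable adaptive strategy, of length $\tau'$, with the following properties.*

*(i) For every $\epsilon$-reliable balanced non-adaptive strategy and every admissible $(\alpha,\eta)$,*

$$\mathbb E[\tau]-\mathbb E[\tau']\ \ge\ L-T\ \ge\ L-U(\alpha,\eta). \tag{5}$$

*(ii) For all sufficiently small $\eta>0$, every $\epsilon$-reliable non-adaptive strategy satisfies*

$$\mathbb E[\tau]-\mathbb E[\tau']\ \ge\ \max_\alpha\{L-U(\alpha,\eta)\}.$$

*The maximum is over all $\alpha\in\mathcal I_M$ except $1/M$ and $1$, where $U$ is undefined.*

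**Remark 1.** Part (ii) is [1, Theorem 1] as printed, which asks only for some small $\eta$. It says little by itself, since $U\to\infty$ as $\eta\to0$. The substance is part (i), where $\eta$ is free, as the asymptotic applications require. Section V shows that neither the balance condition nor a restriction on $\alpha$ can be omitted from (i).

**Corollary 1.** *For $\epsilon$-reliable balanced non-adaptive strategies, with $B$ fixed in the first line and $\delta$ fixed in the second,*

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]-\mathbb E[\tau']}{\log M}\ge\frac{1-\epsilon}{\sup_{0<q\le1}C(q,qB\sigma^2)}-1,$$

$$\liminf_{B\to\infty}\frac{\mathbb E[\tau]-\mathbb E[\tau']}{M\log M}\ge\frac{2(1-\epsilon)\delta\sigma^2}{\log e}.$$

These are the two gain estimates of [1, Corollary 2], the second with twice the constant. Appendix D derives the theorem and the corollary from (3) and the next two lemmas.

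### A. Converse: Non-Adaptive Search Strategies

**Lemma 2.** *Every $\epsilon$-reliable balanced non-adaptive strategy has $\mathbb E[\tau]\ge L$.*

The proof, in Appendix B, shows that each measurement taken supplies at most $C^*$ bits on average.

### B. Achievability: Adaptive Search Strategy

For a set $J$ of $m$ locations, the procedure $\mathrm{Search}(J,\epsilon)$ is as follows.

1. If $m=1$, output the element of $J$.
2. Otherwise let $J_1$ consist of the first $\lfloor m/2\rfloor$ elements of $J$. Probe $J_1$ repeatedly, using the test of Lemma 1 with $\beta=\epsilon/2$.
3. If the test decides $x=1$, run $\mathrm{Search}(J_1,\epsilon/2)$. Otherwise run $\mathrm{Search}(J\setminus J_1,\epsilon/2)$.

**Lemma 3.** *If the target is in $J$, then $\mathrm{Search}(J,\epsilon)$ errs with probability at most $\epsilon$. Wherever the target is, its expected length is at most*

$$\lceil\log m\rceil+2(m-1)\delta\sigma^2\ln\frac{4e}\epsilon .$$

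The proof is in Appendix C. Each level costs one measurement plus a term proportional to its noise variance, and these variances decay geometrically.

## V. Extensions and Generalizations

This section concerns the scope of Theorem 1 and is not used in its proof. Both propositions are proved in Appendix E.

### A. Need for the Hypotheses

If the planned vectors favor some locations, the fact that the search has not yet stopped can reveal where the target is. A fixed schedule can exploit this.

**Proposition 1.** *Let $M=2^j$.*

*(a) Fix $\epsilon<1/4$ and a sufficiently large $B\sigma^2$. There are variable length non-adaptive strategies, $\epsilon$-reliable for large $j$, with the following property. For any fixed $\eta>0$ that is below $C^*$ for some $j$, and for all large $j$, some admissible $(\alpha,\eta)$ has $\mathbb E[\tau]<L-U(\alpha,\eta)$.*

*(b) Fix $\epsilon<1/2$ and $\eta\in(0,1/2]$. For large $j$ and small enough $\sigma$, there is an $\epsilon$-reliable fixed length non-adaptive strategy over which every $\epsilon$-reliable strategy gains less than $L-U(1-1/M,\eta)$.*

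By (a), the bound $\mathbb E[\tau]\ge L$ of [1, Lemma 1] is false if all variable length non-adaptive strategies are allowed. For that class, [1, Theorem 1] is likewise false with $\eta$ independent of $\delta$.

### B. Arbitrary Stopping Rules

About half of the converse survives without balance when $\epsilon$ is small.

**Proposition 2.** *Let $b=\max\{0,(1-\epsilon)\log M-1\}$. Every $\epsilon$-reliable non-adaptive strategy has*

$$\mathbb E[\tau]\ge\frac{b^2}{2C^*\log M}.$$

By (2) and (3), the gain over this whole class is therefore still at least of order $M\log M$ as $B\to\infty$.

## VI. Conclusion and Future Work

The adaptivity gain bound of [1] follows from Wald's test, one induction and Fano's inequality. We have compared bounds, and do not claim that bisection is faster than sorted Posterior Matching. Our argument uses the linear growth of the noise variance in (1). We have not treated the general variance functions of [1, Theorem 2]. The exact converse for unbalanced strategies also remains to be determined.

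## Appendix

### A. Proof of Lemma 1

Let $\ell_i=(2Y_i-1)/(2v)$ be the natural log-likelihood ratio of $Y_i$. Put $\Lambda_n=\ell_1+\dots+\ell_n$ and $A=\ln(1/\beta)$. The test stops at $N=\min\{n:|\Lambda_n|\ge A\}$ and decides $x=1$ if $\Lambda_N>0$. By symmetry we may assume $x=1$. Then each $\ell_i$ is distributed as $\ell\sim\mathcal N(\mu,2\mu)$, where $\mu=1/(2v)$.

*Length.* Let $N^+=\min\{n:\Lambda_n\ge A\}$, so that $N\le N^+$. Given $N^+=n$ and $\Lambda_{n-1}=A-r$, where $r>0$, the overshoot $\Lambda_n-A$ has the law of $\ell-r$ given $\ell\ge r$. Its density on $u\ge0$ is proportional to

$$e^{-(u-\mu)^2/(4\mu)}\,e^{-ru/(2\mu)}.$$

The second factor decreases in $u$, so it can only lower the mean. With $z=\sqrt{\mu/2}$, the conditional mean overshoot is therefore at most

$$\mathbb E[\ell\mid\ell\ge0]=\mu+\frac{2z\phi(z)}{\Phi(z)}\le\mu+4\phi(1)<\mu+1.$$

Here we used $\Phi(z)\ge1/2$ and $z\phi(z)\le\phi(1)<1/4$. Wald's identity for the bounded stopping time $N^+\wedge n$ gives

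$$\mu\,\mathbb E[N^+\wedge n]=\mathbb E[\Lambda_{N^+\wedge n}]\le A+\mu+1.$$

Letting $n\to\infty$ yields $\mathbb E[N]\le1+(A+1)/\mu=1+2v\ln(e/\beta)$.

*Error.* Changing measure from $x=1$ to $x=0$,

$$\mathsf P_1(\Lambda_N\le-A)=\mathbb E_0\big[e^{\Lambda_N}\mathbf 1\{\Lambda_N\le-A\}\big]\le e^{-A}=\beta.\qquad\blacksquare$$

### B. Proof of Lemma 2

The size $K_n$ is a function of $(R,Y^{n-1})$. The observation $Y_n$ depends on $(\mathbf W,R,Y^{n-1})$ only through $(X_n,K_n)$. Hence, for any strategy,

$$I(\mathbf W;Y_n\mid R,Y^{n-1})\le I(\mathbf W,R,Y^{n-1};Y_n\mid K_n)=I(X_n;Y_n\mid K_n). \tag{6}$$

For a balanced strategy the right side equals

$$\sum_{k\ge1}\mathsf P(K_n=k)\,C(k/M,k\delta\sigma^2)\le C^*\,\mathsf P(\tau\ge n).$$

Let $p$ be the error probability and put $f(p)=(1-p)\log M-h(p)$. Fano's inequality, data processing and the chain rule give

$$f(p)\le I(\mathbf W;\hat{\mathbf W})\le\sum_{n\ge1}I(\mathbf W;Y_n\mid R,Y^{n-1})\le C^*\,\mathbb E[\tau]. \tag{7}$$

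Since $f$ is convex, $f(1)=0$ and $p\le\epsilon<1$, we get $f(\epsilon)\le\max\{f(p),0\}\le C^*\mathbb E[\tau]$. $\blacksquare$

### C. Proof of Lemma 3

We use induction on $m$, for all $\epsilon$ at once. The case $m=1$ is trivial, so let $m\ge2$.

Suppose the target is in $J$. The first test discards it with probability at most $\epsilon/2$. If it is retained, the recursive call errs with probability at most $\epsilon/2$. This proves the error bound.

For the length, put $k=\lfloor m/2\rfloor$ and $k'=\lceil m/2\rceil-1$, so that $k+k'=m-1$ and $k'\le k$. Write $\lambda=\ln(4e/\epsilon)$. Wherever the target is, Lemma 1 bounds the expected length of the first test by

$$1+2k\delta\sigma^2(\lambda-\ln2).$$

The retained set has at most $\lceil m/2\rceil$ elements, and $\lceil\log\lceil m/2\rceil\rceil=\lceil\log m\rceil-1$. The recursive call sees fresh noise, so by induction its expected length is at most

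$$\lceil\log m\rceil-1+2k'\delta\sigma^2(\lambda+\ln2).$$

Because $k'\le k$, the sum is at most $\lceil\log m\rceil+2(m-1)\delta\sigma^2\lambda$. $\blacksquare$

### D. Proof of Theorem 1 and Corollary 1

Use $\mathrm{Search}(\{1,\dots,M\},\epsilon)$. By Lemma 3 it is $\epsilon$-reliable and $\mathbb E[\tau']\le T$. Together with Lemma 2, this gives the first inequality in (5).

For admissible $(\alpha,\eta)$, both iterated logarithms in $U$ are nonnegative and both denominators lie in $(0,1]$. Since $a_\eta>3$, we have $\log\frac2\epsilon+a_\eta>\log\frac{16}\epsilon>4$. Using (3) and $4e<16$,

$$U(\alpha,\eta)\ \ge\ \log\frac1\alpha+\frac{\log(16/\epsilon)}{C^*}+\log(\alpha M)+4\ \ge\ \log M+4+2B\sigma^2\ln\frac{16}\epsilon\ \ge\ T.$$

This proves (i).

For (ii), $U(\alpha,\eta)\to\infty$ as $\eta\to0$ for each of the finitely many $\alpha$. So for small $\eta$ the maximum is below $-T$, while the gain is at least $-T$.

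The corollary follows from the bound $L-T$. In the first regime $T=\log M+O(1)$. In the second $T=O(M)$, and $1/C^*\ge2M\delta\sigma^2/\log e$ by (3). $\blacksquare$

### E. Proofs of Propositions 1 and 2

We first note that $a_\eta$ is bounded in terms of $\eta$ alone. In (4) we have $\mathbb E[e^{\ell_q}]=1$, and $\ell\,\mathbf 1\{\ell\ge t\}\le te^{-t}e^\ell$ for $t\ge1$. So either $a_\eta<4$ or $\eta\le a_\eta e^{3-a_\eta}$.

*Proof of Proposition 1(a).* Put $V=B\sigma^2$ and $P_x=\mathcal N(x,1)$. We have $C(q,1)\ge q\,D(P_1\|(1-q)P_0+qP_1)$. Lower semicontinuity of divergence then gives $\liminf_{q\to0}C(q,1)/q\ge\frac12\log e$. Since $2(1-\epsilon)>3/2$, for large $V$ we can fix $q<2/V$ and $0<\rho<C(q,1)$ such that

$$\frac3{2\rho}<\frac{2(1-\epsilon)V}{\log e}-2. \tag{8}$$

We also take $V\ge\log e$, so that $C^*\le1/2$ by (3).

Let $n=\lceil j/\rho\rceil$, and draw an $(M/2)\times n$ matrix with i.i.d. $\mathrm{Bern}(q)$ entries. Shannon's random coding theorem [10] says that an i.i.d. codebook of rate below the mutual information has vanishing expected error probability. Thus the rows form a code with expected error $o(1)$ at noise variance $1$. By Chebyshev's inequality, with probability $1-O(n/M)$ every column has at most $M/V$ ones. Fix a matrix with error $o(1)$ and this column property. Probing any of its columns gives noise variance at most $1$, and less noise cannot hurt the optimal decoder.

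Use the following schedule, fixed in advance:

1. Probe the whole left half of the region $\lceil\sqrt j\rceil$ times.
2. Apply the $n$ columns to the left half.
3. Apply the $n$ columns to the right half.

If the sample mean in step 1 exceeds $1/2$, stop after step 2 and decode on the left. Otherwise finish step 3 and decode on the right. The error probability is $o(1)$, and $\mathbb E[\tau]=\lceil\sqrt j\rceil+\frac32n=(\frac3{2\rho}+o(1))j$.

Now take $\alpha=2^{-\lceil\sqrt j\rceil}$, so that $C_\alpha\to1$. The grids $\mathcal I_{2^j}$ are nested, so $C^*-\eta$ is bounded away from zero for large $j$. Hence $(\alpha,\eta)$ is admissible and $U\le(2+o(1))j$. By (3), $L\ge2V((1-\epsilon)j-1)/\log e$. Inequality (8) now gives $\mathbb E[\tau]<L-U$ for large $j$. $\blacksquare$

*Proof of Proposition 1(b).* Let $\alpha=1-1/M$. Take $\sigma$ so small that $C^*,C_\alpha\ge1-1/j$, and that probing each binary digit of the location once is $\epsilon$-reliable. This strategy has $\tau=j$.

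For an arbitrary strategy of length $\tau'$, the right side of (6) is at most $\mathsf P(\tau'\ge n)$. As in (7), $\epsilon$-reliability then forces $\mathbb E[\tau']\ge(1-\epsilon)j-1$. So the gain is at most $\epsilon j+1$.

The two numerators in $U$ are $-j+O(1)$ and $j+O(\log j)$, and both denominators are $1-\eta+O(1/j)$. Hence $L-U\ge(1-\epsilon)j-O(\log j)$, which exceeds $\epsilon j+1$ for large $j$. $\blacksquare$

*Proof of Proposition 2.* Take exactly the first $n$ planned measurements. Output $\hat{\mathbf W}$ if $\tau\le n$, and an arbitrary location otherwise. This fixed length strategy is balanced, and it succeeds with probability at least $\mathsf P(\tau\le n)-\epsilon$. By (7),

$$(\mathsf P(\tau\le n)-\epsilon)\log M-1\le nC^*.$$

Therefore

$$\mathbb E[\tau]=\sum_{n\ge0}\mathsf P(\tau>n)\ge\int_0^{b/C^*}\frac{b-tC^*}{\log M}\,dt=\frac{b^2}{2C^*\log M}.\qquad\blacksquare$$
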